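\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\rpay}[2]{\mathcal{R}(#1,#2)}
\newcommand{\cpay}[2]{\mathcal{C}(#1,#2)}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\pbf}{\mathbf{p}}

\begin{document}
\title{\bf A Simple Elimination Algorithm for 1/2-Well-Supported Nash Equilibria in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $\eps$-well-supported Nash equilibrium of a bimatrix game with payoffs in $[0,1]$, no player ever uses an action that falls more than $\eps$ short of a best response. Deligkas, Fasoulakis and Markakis proved that $\eps=1/2+\delta$ is achievable in polynomial time for every constant $\delta>0$. Their proof combines the minimax theorem, Nash's existence theorem, a sampling argument and exhaustive search. We give a proof that needs none of these. Each player minimizes the best payoff available to the other, and certain low-paying actions are deleted one at a time. The analysis rests on one elementary fact: dropping a slack constraint does not change the optimum of a linear program. The result is also stronger, since we obtain $\eps=1/2$, with no $\delta$, by solving fewer than $4n$ linear programs for an $n\times n$ game. As byproducts, for every constant $\delta>0$, the guarantee $1/2+\delta$ is achieved with high probability using $O(n\log n)$ payoff queries, and with certainty using $O(\log^2 n)$ bits of communication.
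\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium \cite{Nash}, but finding one is PPAD-complete already for two players \cite{DGP,CDT}. It is therefore natural to ask how close to an equilibrium one can get in polynomial time. With payoffs scaled to $[0,1]$, there are two standard measures. An $\eps$-Nash equilibrium asks that each player's mixed strategy be within $\eps$ of a best response. An $\eps$-well-supported Nash equilibrium ($\eps$-WSNE) asks the same of each pure strategy that she uses.

For the second, more demanding notion, Kontogiannis and Spirakis \cite{KS} achieved $\eps=2/3$. The bound was lowered to $0.6608$ in \cite{FGSS} and to $0.6528$ in \cite{CDFFJS}. For symmetric games, Czumaj, Fasoulakis and Jurdzi\'nski \cite{CFJ} reached $\half+\delta$ for every constant $\delta>0$. Deligkas, Fasoulakis and Markakis \cite{DFM} then proved this guarantee for all bimatrix games. As far as we know, their bound is still the best one, and their proof is the only one in the literature.

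That proof solves two zero-sum games and splits into three cases. Two of them are immediate. In the third, Nash's theorem provides an equilibrium of a certain subgame, and a further zero-sum game shows that both players earn more than $\half$ in it. This equilibrium is not computed. Instead, a sampling theorem from \cite{CFJ} shows that it has a substitute of constant support, which is found by enumeration. This case is responsible both for the loss of $\delta$ and for the running time $n^{O(\log(1/\delta)/\delta^2)}$.

\subsection{Our contribution}

We reprove the main theorem of \cite{DFM} with a half-page argument, and strengthen it to $\delta=0$.

\paragraph{Algorithm 1 (main result).}
The algorithm keeps a set of surviving rows and a set of surviving columns. Within these sets, each player chooses the strategy that minimizes her opponent's best payoff. If a player can still earn more than $\half$, but one of her surviving actions earns at most $\half$, that action is deleted and the strategies are recomputed. When nothing can be deleted, the current profile is a $\half$-WSNE (Theorem~\ref{thm:main}). The only outside result in the proof is that linear programs can be solved in polynomial time \cite{Kha}.

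\paragraph{Byproducts.}
Section~\ref{sec:more}, which is not needed for the main result, adds sampling to derive three consequences. The first is the correctness of the original algorithm of \cite{DFM}, with its original constants. The second is an algorithm that finds a $(\half+3\eps)$-WSNE with high probability using $O(n\log n/\eps^2)$ payoff queries, where \cite{DFM} uses $O(n\log n/\eps^4)$. The third is a protocol that finds a $(\half+2\eps)$-WSNE using $O(\log^2 n/\eps^2)$ bits. The last of these answers a question of \cite[Section~5]{DFM}, which asks for a better guarantee with polylogarithmic communication.

\subsection{Further related work}

Several ingredients of our proof come from earlier work. A player meets the conditions of a $\half$-WSNE if all her actions earn at most $\half$, or if all the actions she uses earn at least $\half$; these two criteria drive both \cite{CFJ} and \cite{DFM}. Solving one zero-sum game for each payoff matrix and pairing the two minimizing strategies goes back to \cite{GP,CDFFJS}. The closest step to ours is in \cite{DFM}, where one player is restricted, once, to the support of her max-min strategy, and the other player's zero-sum game is examined again. What we add is to keep restricting both players until the process stops, which makes the fixed-point argument unnecessary. For a single matrix, passing to a minimal submatrix is a classical idea, found in the basic solutions of Shapley and Snow \cite{SS} and in minimally semipositive matrices \cite{JKS}.

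For $\eps$-Nash equilibria, polynomial-time guarantees of $0.3393+\delta$ and $\frac13+\delta$ appear in \cite{TS} and \cite{DFM13}. Recent preprints go below $\frac13$ for general games \cite{LL} and for symmetric games \cite{SJF}. The latter also solves a sequence of restricted zero-sum games, but mixes their solutions into the current strategy. Both notions admit quasi-polynomial algorithms for every constant $\eps>0$ \cite{LMM,KS}. For small enough constant $\eps$, quasi-polynomial time is necessary under the exponential-time hypothesis for PPAD \cite{Rub}.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. A \emph{bimatrix game} $(R,C)$ consists of two $n\times n$ matrices with rational entries in $[0,1]$, holding the payoffs of the row player and of the column player. For a nonempty $S\subseteq[n]$, let $\Delta(S)$ be the set of probability distributions $\xbf$ on $[n]$ whose support $\supp(\xbf)$ is contained in $S$. We identify the pure strategy $i$ with the unit vector $e_i$. Under a profile $(\xbf,\ybf)$ the players receive $\rpay{\xbf}{\ybf}=\xbf^TR\ybf$ and $\cpay{\xbf}{\ybf}=\xbf^TC\ybf$. We say that row $i$ \emph{earns} $\rpay{e_i}{\ybf}$ against $\ybf$, and that column $j$ earns $\cpay{\xbf}{e_j}$ against $\xbf$.

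\medskip
\noindent{\bf Well-supported Nash equilibria.}
The profile $(\xbf,\ybf)$ is an \emph{$\eps$-WSNE} if no row in $\supp(\xbf)$ earns less than $\max_{k\in[n]}\rpay{e_k}{\ybf}-\eps$ against $\ybf$, and no column in $\supp(\ybf)$ earns less than $\max_{k\in[n]}\cpay{\xbf}{e_k}-\eps$ against $\xbf$.

\medskip
\noindent{\bf Min-max values.}
For a nonempty set of rows $S$ and a nonempty set of columns $T$, define
\[
u(S,T)=\min_{\ybf\in\Delta(T)}\ \max_{i\in S}\ \rpay{e_i}{\ybf},
\qquad
v(S,T)=\min_{\xbf\in\Delta(S)}\ \max_{j\in T}\ \cpay{\xbf}{e_j}.
\]
The value $u(S,T)$, together with a strategy attaining it, is found by a linear program: minimize $w$ subject to $\ybf\in\Delta(T)$ and $\rpay{e_i}{\ybf}\le w$ for all $i\in S$. The same holds for $v(S,T)$.

\section{The algorithm}
\label{sec:main}

\begin{tcolorbox}[title={Algorithm 1: Elimination algorithm for $\half$-WSNE}]
{\bf Input:} A bimatrix game $(R,C)$.\\
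{\bf Output:} A $\half$-WSNE of $(R,C)$.
\begin{enumerate}
\item Set $S=T=[n]$.
\item Compute $\ybf\in\Delta(T)$ attaining $u(S,T)$, and $\xbf\in\Delta(S)$ attaining $v(S,T)$.
\item If $\rpay{e_i}{\ybf}\le\half<u(S,T)$ for some $i\in S$, delete one such $i$ from $S$ and go to Step 2.
\item If $\cpay{\xbf}{e_j}\le\half<v(S,T)$ for some $j\in T$, delete one such $j$ from $T$ and go to Step 2.
\item Return $(\xbf,\ybf)$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}
\label{thm:main}
For every $n\times n$ bimatrix game with rational payoffs in $[0,1]$, Algorithm 1 returns a $\half$-WSNE. It solves at most $4n-2$ linear programs and runs in polynomial time.
\end{theorem}

The output is in particular a $(\half+\delta)$-WSNE for every $\delta>0$.

The risk in deleting a row is that it may later become a profitable deviation. This is harmless if all the surviving rows earn more than $\half$ at the end, because no deviation earns more than $1$. The algorithm therefore deletes rows only once $u(S,T)$ exceeds $\half$, and what we must check is that this value never drops back.

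\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}
\label{lem:mono}
A deletion in Step 3 or Step 4 leaves $S$ and $T$ nonempty, and decreases neither $u(S,T)$ nor $v(S,T)$.
\end{lemma}

\begin{proof}
By symmetry, suppose that row $i$ is deleted. Write $S'=S\setminus\{i\}$ and $u=u(S,T)$. Against $\ybf$, the best row of $S$ earns $u$ and row $i$ earns less, so $S'$ is nonempty. We have $v(S',T)\ge v(S,T)$, because the same function is minimized over a smaller set.

Suppose that $u(S',T)<u$, so that against some $\ybf'\in\Delta(T)$ every row of $S'$ earns less than $u$. Let $\zbf=(1-t)\ybf+t\ybf'\in\Delta(T)$, where $0<t<1$. Every row of $S'$ earns at most $u$ against $\ybf$, and hence less than $u$ against $\zbf$. Row $i$ earns less than $u$ against $\ybf$, and hence also against $\zbf$ if $t$ is small enough. Then every row of $S$ earns less than $u$ against $\zbf$, contradicting the definition of $u$.
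\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mono} there are at most $2n-2$ deletions, so Step 2 is executed at most $2n-1$ times. Each execution solves two linear programs whose data are submatrices of the input. This proves the claims on the running time.

Now consider the final $S$, $T$, $\xbf$ and $\ybf$.
\begin{itemize}
\item If $u(S,T)\le\half$, then by Lemma~\ref{lem:mono} this value was at most $\half$ throughout. So no row was deleted, and $S=[n]$. Hence every row of the game earns between $0$ and $\half$ against $\ybf$.
\item If $u(S,T)>\half$, then, since Step 3 did not apply, every row of $S\supseteq\supp(\xbf)$ earns more than $\half$ against $\ybf$. No row of the game earns more than $1$.
\end{itemize}
Either way, every row in $\supp(\xbf)$ is within $\half$ of a best response to $\ybf$ in the whole game. The same argument, with $v$ and Step 4, applies to the column player.
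\end{proof}

\section{Byproducts of the Algorithm}
\label{sec:more}

The proof of the main result is complete. The consequences below come from starting the algorithm at smaller sets. Throughout this section, $n\ge2$.

\begin{observation}
\label{obs:start}
Let $S_0,T_0\subseteq[n]$ be nonempty. Suppose that $S_0=[n]$ or $u(S_0,T_0)>\half$, and also that $T_0=[n]$ or $v(S_0,T_0)>\half$. Then Algorithm 1, started from $(S_0,T_0)$, reads only the payoffs in $S_0\times T_0$ and returns a $\half$-WSNE of the whole game. If both initial values exceed $\half$, every row and column used in the output earns more than $\half$.
\end{observation}

\begin{proof}
By Lemma~\ref{lem:mono}, the final value $u(S,T)$ can be at most $\half$ only if $u(S_0,T_0)\le\half$, and then $S_0=[n]$. The same holds for $v$. So the proof of Theorem~\ref{thm:main} applies unchanged. If both initial values exceed $\half$, both players end in its second case.
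\end{proof}

We also use two standard facts. First, the best row of $S$ earns at least as much as any mixture of rows of $S$, so
\begin{equation}
\label{eq:weak}
u(S,T)\ \ge\ \min_{j\in T}\rpay{\pbf}{e_j}\qquad\text{for every }\pbf\in\Delta(S).
\end{equation}
Second, let $\pbf_s$ be a \emph{$k$-sample} of a distribution $\pbf$, that is, the empirical distribution of $k$ independent draws from $\pbf$. For every fixed $a\in[0,1]^n$ and $\eps>0$, Hoeffding's inequality \cite{Hoe} gives
\begin{equation}
\label{eq:hoef}
\Pr[a^T\pbf_s\le a^T\pbf-\eps]\le e^{-2k\eps^2}
\qquad\text{and}\qquad
\Pr[a^T\pbf_s\ge a^T\pbf+\eps]\le e^{-2k\eps^2}.
\end{equation}
In particular, for $k=\lceil\ln n/\eps^2\rceil$, a union of $n$ such events has probability at most $1/n$.

\subsection{The algorithm of Deligkas, Fasoulakis and Markakis}

Theorem 1 of \cite{DFM} is phrased as a statement about a particular algorithm, and we can recover that form too. The algorithm computes equilibria $(\xbf^*,\ybf^*)$ of $(R,-R)$ and $(\hat\xbf,\hat\ybf)$ of $(-C,C)$. Up to exchanging the players, $\rpay{\xbf^*}{\ybf^*}\ge\cpay{\hat\xbf}{\hat\ybf}$. With $S_0=\supp(\xbf^*)$ and $\kappa=\lceil2\ln(1/\delta)/\delta^2\rceil$, it continues as follows.
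\begin{itemize}
\item[(a)] If $\rpay{\xbf^*}{\ybf^*}\le\half$, it returns $(\hat\xbf,\ybf^*)$.
\item[(b)] Otherwise, if every column earns at most $\half$ against some $\xbf'\in\Delta(S_0)$, it returns $(\xbf',\ybf^*)$.
\item[(c)] Otherwise, it looks for a $(\half+\delta)$-WSNE among the profiles whose probabilities are all multiples of $1/\kappa$.
\end{itemize}

\begin{corollary}
For every constant $\delta\in(0,1)$, this algorithm finds a $(\half+\delta)$-WSNE in polynomial time.
\end{corollary}

\begin{proof}
Apart from solving linear programs, the algorithm tests at most $n^{2\kappa}$ profiles. In (a), all rows and columns earn at most $\half$. In (b), all columns earn at most $\half$, and the rows of $S_0$ are best responses to $\ybf^*$. It remains to show that the search in (c) succeeds. We may assume $\delta<\half$, since otherwise every profile qualifies.

The failure of (a) gives $u(S_0,[n])>\half$, by \eqref{eq:weak} with $\pbf=\xbf^*$. The failure of (b) says that $v(S_0,[n])>\half$. So Observation~\ref{obs:start} yields a profile $(\xbf,\ybf)$ in which every row and column used earns more than $\half$. As in \cite{CFJ}, take independent $\kappa$-samples $\xbf_s$ and $\ybf_s$. Condition on any one of the $2\kappa$ draws. By \eqref{eq:hoef}, the action drawn earns less than $\half-\delta$ against the opponent's sample with probability at most $e^{-2\kappa\delta^2}\le\delta^4$. Since
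\[
2\kappa\delta^4\ \le\ 4\delta^2\ln(1/\delta)+2\delta^4\ \le\ \tfrac2e+\tfrac18\ <\ 1,
\]
there is an outcome in which this happens to no draw. That outcome is a $(\half+\delta)$-WSNE of the required form.
\end{proof}

\subsection{A query-efficient algorithm}

In the query model the matrices are hidden, and a query $(i,j)$ reveals $R_{ij}$ and $C_{ij}$. As in \cite{DFM}, we solve the two zero-sum games approximately and then query a sampled subgame. The first step uses a result of Goldberg and Roth.

\begin{lemma}[\cite{GR}; see Theorem 5.1 of \cite{FS}]
\label{lem:gr}
There is a randomized algorithm that, for an $n\times n$ zero-sum game with payoffs in $[-1,1]$, makes $O(n\log n/\eps^2)$ payoff queries and returns an $\eps$-Nash equilibrium with probability at least $1-n^{-1/8}$.
\end{lemma}

\begin{tcolorbox}[title={Algorithm 2: Elimination with few queries}]
{\bf Input:} Query access to $(R,C)$, and $\eps\in(0,1]$. Let $k=\lceil\ln n/\eps^2\rceil$.
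\begin{enumerate}
\item Apply Lemma~\ref{lem:gr} to $(R,-R)$ and to $(-C,C)$, obtaining $(\xbf^*,\ybf^*)$ and $(\hat\xbf,\hat\ybf)$.
\item Draw $k$-samples $\xbf^*_s$ of $\xbf^*$ and $\hat\ybf_s$ of $\hat\ybf$. Query every entry in the rows $S_0=\supp(\xbf^*_s)$ and in the columns $T_0=\supp(\hat\ybf_s)$.
\item If $u(S_0,[n])>\half$, return the output of Algorithm 1 started from $(S_0,[n])$.
\item If $v([n],T_0)>\half$, return the output of Algorithm 1 started from $([n],T_0)$.
\item Return $(\hat\xbf,\ybf^*)$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}
For every $\eps\in(0,1]$, Algorithm 2 makes $O(n\log n/\eps^2)$ payoff queries and returns a $(\half+3\eps)$-WSNE with probability at least $1-2n^{-1/8}-2/n$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gr} bounds the queries of Step 1, and Step 2 makes at most $2kn$ more. By Observation~\ref{obs:start}, Steps 3 and 4 need no further queries, and any profile they return is a $\half$-WSNE.

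With the stated probability, both calls in Step 1 succeed and, by \eqref{eq:hoef}, we have $\rpay{\xbf^*_s}{e_j}\ge\rpay{\xbf^*}{e_j}-\eps$ and $\cpay{e_i}{\hat\ybf_s}\ge\cpay{e_i}{\hat\ybf}-\eps$ for all $i,j\in[n]$. If Step 5 is then reached, the $\eps$-Nash conditions and \eqref{eq:weak} give
\[
\max_i\rpay{e_i}{\ybf^*}\le\min_j\rpay{\xbf^*}{e_j}+2\eps\le\min_j\rpay{\xbf^*_s}{e_j}+3\eps\le u(S_0,[n])+3\eps\le\half+3\eps.
\]
Symmetrically, every column earns at most $\half+3\eps$ against $\hat\xbf$.
\end{proof}

\subsection{A communication-efficient protocol}

In the communication model of \cite{GP}, each player sees only her own matrix, and after exchanging bits with the other she outputs her own strategy. With polylogarithmic communication, \cite{CDFFJS} achieves $0.6528+\eps$ in general, and $\half+\eps$ when all payoffs are $0$ or $1$. Like those papers, we transmit strategies as samples.

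\begin{theorem}
For every $\eps\in(0,1]$, there is a protocol that finds a $(\half+2\eps)$-WSNE of any $n\times n$ bimatrix game using $O(\log^2n/\eps^2)$ bits of communication.
\end{theorem}

\begin{proof}
Let $k=\lceil\ln n/\eps^2\rceil$. Both players keep track of $S$ and $T$, which are initially $[n]$. They take turns until two consecutive turns are passes. We describe the row player; the column player acts symmetrically.

On each turn she computes $u(S,T)$ and a strategy $\ybf$ attaining it, for which she needs only $R$. She passes until she first finds $u(S,T)>\half+\eps$. At that point the minimax theorem gives a strategy $\pbf$ with $\rpay{\pbf}{e_j}>\half+\eps$ for all $j\in T$. By \eqref{eq:hoef}, some $k$-sample $\pbf_s$ has $\rpay{\pbf_s}{e_j}>\half$ for all $j\in T$. She announces $\supp(\pbf_s)$ as the new $S$, so that $u(S,T)>\half$ by \eqref{eq:weak}. On each later turn she deletes and announces a row as in Step 3 of Algorithm 1, or passes if there is none.

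After her first move $u(S,T)$ stays above $\half$: shrinking $T$ cannot lower it, and by Lemma~\ref{lem:mono} neither can her deletions. So at the end, either she has never moved and every row earns at most $\half+\eps$ against $\ybf$, or every row of $S$ earns more than $\half$ against $\ybf$. By \eqref{eq:hoef}, she can choose a $k$-sample $\ybf_s\in\Delta(T)$ of $\ybf$ that preserves the relevant bound up to an additive $\eps$. She sends it to the column player, who outputs it. She in turn receives and outputs $\xbf_s\in\Delta(S)$. In both cases every row of $S$ is within $\half+2\eps$ of a best response to $\ybf_s$, and likewise for the columns.

Each player moves at most $k$ times. In total there are $O(k)$ turns, and $O(k)$ indices of $O(\log n)$ bits are sent.
\end{proof}

\section{Discussion}

A $\half$-WSNE can be computed by linear programming alone, because suitable deletions never lower either player's min-max value. Two questions remain.
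\begin{itemize}
\item Is some constant below $\half$ achievable in polynomial time? With a threshold $\tau$ in place of $\half$, our proof gives the guarantee $\max\{\tau,1-\tau\}$, so tuning the threshold does not improve this analysis.
\item Can a $\half$-WSNE be found with fewer linear programs? The algorithm of \cite{DFM} solves only a constant number of them before its exhaustive search, whereas our bound is linear in $n$.
\end{itemize}

\end{document}
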